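\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}

\title{The worst-case error floor of on-line learning\\ with discrete couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $N$-dimensional Ising perceptron is to be learned from independent binary
examples of stability $\kappa$ and unknown distribution. The student must end
with one of $L^N$ classifiers. We prove that every on-line algorithm with
polynomially many examples and polynomially many hidden states per coupling
has, for the worst input distribution, a generalization error which does not
vanish as $N\to\infty$. The optimal error is
$\exp[-(\pi e/4+o(1))\kappa^2L^2]$, where first $N$ and then $\kappa$ and $L$
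tend to infinity. Batch learning has no such floor, even for $L=2$. For fixed
$\kappa$ and $L$, no memory polynomial in $N$ makes the number of examples
polynomial in $N$ and the inverse error. A student with $L$-valued couplings
and only $O(\ln N)$ further bits attains the error $\exp(-c\kappa^2L^2)$ when
$\kappa L$ is fixed and large.
\end{abstract}

A neural network is cheaper to store and to run if each coupling takes only a
few values. When the rule to be learned can itself be realized with such
couplings, one might expect the restriction to cost nothing. For batch
learning this is true if computing time is disregarded. Among perceptrons with
$N$ couplings $\pm1$, a union bound shows that a student which agrees with the
teacher on $T$ independent examples has expected generalization error at most
$(N\ln2+1)/T$, whatever the input distribution.

An on-line student sees each example once and keeps only a limited record.
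Kinzel and Urbanczik \cite{KU} asked whether this can work with $L$ values per
coupling. They argued that for $L=2$ no update on a generic input improves the
average overlap with an Ising teacher. They also found that a truncated Hebb
rule succeeds on uniform inputs when $L$ is of order $\sqrt N$. Many later
algorithms keep a finer hidden variable behind each discrete coupling
\cite{SW,RK,BBBZ,Bal,CBD}.

Fitting binary couplings is NP-hard \cite{PV}, but this affects batch learning
as well. Bounds which hold for all algorithms of limited memory are known for
parities and related problems \cite{Raz,GRT}, for separating a worst-case
stream \cite{DaKS}, for estimating a mean \cite{WWD} and for detecting a
non-Gaussian direction \cite{DH,MST}. To our knowledge none of them decides
whether an on-line student, given independent examples, can match the discrete
solution found in batch mode. Here we show that for the worst input
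distribution it cannot, and we determine the error which remains.

The teacher is a vector $B\in\{-1,1\}^N$, and an input $\xi\in\{-1,1\}^N$ has
the label $\sigma=\sign(B\cdot\xi)$. A \emph{source of stability} $\kappa>0$
is a teacher together with an input distribution for which
$|B\cdot\xi|\ge\kappa\sqrt N$ always holds. The student knows $\kappa$, but
neither the teacher nor the distribution. The error $\epsilon(h)$ of a
classifier $h:\{-1,1\}^N\to\{-1,1\}$ is the probability that
$h(\xi)\ne\sigma$.

An \emph{on-line algorithm} with $S$ bits of memory has at most $2^S$ states.
It reads $T$ independent examples, updates its state by
$M_t=f_t(M_{t-1},\xi^t,\sigma^t)$, and returns a classifier determined by
$M_T$. All these maps are arbitrary and may depend on a random seed, which is
not counted as memory. The algorithm has \emph{depth} $L$ if, for each seed,
it can return at most $L^N$ different classifiers. This includes every way of
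training a perceptron with $L$-valued couplings, with or without hidden
variables.

Fix $A\ge2$ and allow $N^A$ examples and $N^A$ hidden states per coupling,
that is, $S\le AN\log_2N$. Let $\epsilon_N$ be the smallest expected error
which such an algorithm of depth $L$ can guarantee on all sources of stability
$\kappa$. We shall prove that, for fixed $\kappa$ and $L\ge4$, every limit
point $\epsilon_*$ of $\epsilon_N$ as $N\to\infty$ satisfies
\begin{equation}
\frac{\pi e}{4}\,\kappa^2L^2\,e^{-6L^{-2/3}}
\;\le\;\ln\frac1{\epsilon_*}\;\le\;
\frac{\pi e}{4}\,\bigl(\kappa+C\sqrt A\bigr)^2L^2 . \label{floor}
\end{equation}
The inequality on the right also holds for $L=2,3$. Here and below, $c$ and
$C$ denote positive absolute constants. We first prove the negative result,
and then give two algorithms.

\begin{theorem}\label{lower}
There are constants $c,C$ with the following property. Let $k$ be an integer
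with $C\le k\le N^{1/100}$, and let $L\ge2$ and $\kappa>0$ satisfy
$L^2(\kappa^2+k)\le ck\ln N$. For every on-line algorithm of depth $L$ with
\[
T\le N^{k/100},\qquad S\le c\,(kN+e^k)\ln N ,
\]
there is a source of stability $\kappa$ on which
\[
\E\,\epsilon\ \ge\
\exp\Bigl[-\frac{\pi e}{4}\bigl(\kappa+C\sqrt k\bigr)^2L^2\Bigr].
\]
\end{theorem}

Taking $k$ to be a large constant times $A$ gives the right side of
(\ref{floor}). Taking $k=\lceil(A+1)\ln N\rceil$ covers any memory
$S\le N^A$: for fixed $\kappa,L,A$ and large $N$, the worst-case error is
still at least $N^{-CAL^2}$ after $N^{(\ln N)/100}$ examples. So with
polynomial memory the number of examples cannot be polynomial in $N$ and
$1/\epsilon$.

The idea is to draw $B$ as a random rounding of a real vector
$m\in[-1,1]^N$. We use inputs which $m$ classifies with a margin, and reweight
them so that $B$ gives the same labels. An on-line algorithm cannot detect the
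reweighting. In effect it faces the continuous teacher $m$, and must quantize
it.

Hiding a direction by matching $k$ moments is the method of \cite{DiKS}. For
Gaussian data, a one-pass memory bound of order $N^2T^{-2/k}$ for detecting
such a direction is given in \cite{MST}. For fixed $k$ this reaches larger
memories than our bound. We need binary data, a biased Ising direction and a
bound which grows exponentially in $k$, so we give a direct proof. The use of
censored likelihoods and a high power of a progress measure comes from
\cite{Raz,GRT}.

Throughout the proof, $k\le N^{1/100}$ and $k$, hence also $N$, exceeds a
large absolute constant. Unless otherwise stated, $x$ has the uniform
distribution $U$ on $\{-1,1\}^N$. We put
\[
\theta=200\sqrt k,\qquad \ell=N^{1/4},\qquad \tau=N^{-k/21},
\]
and begin with the reweighting.

\begin{lemma}\label{window}
Let $a\in\mathbb R^N$ have $|a_i|\le2/\sqrt N$, and let $Z=a\cdot x$. There is
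a function $w\in C^{k+2}(\mathbb R)$, vanishing outside $[-\theta,\theta]$,
with $0\le w\le1+e^{-k}$ and
\begin{gather}
\E\,w(Z)=1,\qquad \E\,w^{(j)}(Z)=0\quad(1\le j<k),\label{mom}\\
|w^{(j)}|\le2/k\quad(j=2,3,4),\qquad
|w^{(j)}|\le2(3\sqrt k)^j\quad(j\le k+2).\label{der}
\end{gather}
\end{lemma}

\begin{proof}
Convolve the indicator of $[-3\theta/4,3\theta/4]$ with four centered uniform
densities of half-width $\theta/32$ and $k$ of half-width $\theta/(8k)$. The
result $\chi$ takes values in $[0,1]$, equals $1$ on $[-\theta/2,\theta/2]$
and vanishes outside $[-\theta,\theta]$. The derivative of a uniform density
of half-width $d$ has total variation $1/d$. Putting each derivative on a
different factor gives $|\chi^{(j)}|\le k^{-j/2}$ for $j\le4$ and
$|\chi^{(j)}|\le k^{j/2}$ for $j\le k+2$.

On real polynomials of degree less than $k$ use the norm
$\|q\|=\max_{j<k}k^{-j/2}|\E q^{(j)}(Z)|$. Define polynomials $q_j$ of degree
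$j$ by $e^{zt}/\E e^{zZ}=\sum_jz^jq_j(t)$. Differentiating in $t$ and
averaging over $t=Z$ gives $\E q_j^{(i)}(Z)=\delta_{ij}$, so
$q=\sum_{j<k}\E q^{(j)}(Z)\,q_j$. For complex $|z|=2\sqrt k$ we have
$|za_i|\le1/2$, and
\[
|\E e^{zZ}|=\prod_i|\cosh za_i|\ge e^{-|z|^2|a|^2}\ge e^{-16k}.
\]
Cauchy's estimate on this circle yields
$|q^{(i)}(t)|\le2\|q\|(2\sqrt k)^ie^{2\sqrt k|t|+16k}$. By Leibniz's rule, for
$g=1$, $\chi$ or $1-\chi$,
\begin{equation}
|(gq)^{(j)}(t)|\le2\|q\|(3\sqrt k)^je^{2\sqrt k|t|+16k}\qquad(j\le k+2).
\label{leib}
\end{equation}
Define a linear map $\mathcal R$ on our polynomials by
$\E(\mathcal Rq)^{(j)}(Z)=\E((1-\chi)q)^{(j)}(Z)$ for $j<k$. Since
$\E e^{zZ}\le e^{2z^2}$ for real $z$, the Cauchy--Schwarz inequality gives
\[
\E\bigl[e^{2\sqrt k|Z|};\,|Z|\ge\theta/2\bigr]\le2e^{16k-\theta^2/64}.
\]
With (\ref{leib}) this shows $\|\mathcal R\|\le e^{-590k}$. Set
$q=(I-\mathcal R)^{-1}1$ and $w=\chi q$. Then (\ref{mom}) holds, and
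$\|q-1\|\le2e^{-590k}$. On $[-\theta,\theta]$, (\ref{leib}) now gives
$|q-1|\le e^{-100k}$ and $|(w-\chi)^{(j)}|\le(3\sqrt k)^je^{-100k}$. The
remaining claims follow.
\end{proof}

Windows in nearly orthogonal directions are almost uncorrelated.

\begin{lemma}\label{pair}
Let $w,\tilde w$ be the windows of $a,\tilde a$. If
$|a\cdot\tilde a|\le N^{-1/4}$, then
$|\E\,w(a\cdot x)\tilde w(\tilde a\cdot x)-1|\le N^{-k/10}$.
\end{lemma}

\begin{proof}
Write $w(t)=\int e^{i\omega t}v(\omega)\,d\omega$ and
$\phi(\omega)=\prod_i\cos\omega a_i$, and define $\tilde v,\tilde\phi$
likewise. By (\ref{mom}) and (\ref{der}),
\begin{equation}
\int\omega^j\phi v\,d\omega=\delta_{j0}\quad(j<k),\qquad
\int(1+|\omega|)^k|v|\,d\omega\le2\theta(4\sqrt k)^{k+2}. \label{four}
\end{equation}
For complex $|\omega|,|\tilde\omega|\le R=N^{1/8}$, the joint characteristic
function of $a\cdot x$ and $\tilde a\cdot x$ equals
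$\phi(\omega)\tilde\phi(\tilde\omega)G(\omega,\tilde\omega)$, where
\[
G=\prod_i(1-\tan\omega a_i\,\tan\tilde\omega\tilde a_i)
=\exp\bigl[-\omega\tilde\omega\,a\cdot\tilde a+O(N^{-1/2})\bigr].
\]
Thus $|G|\le3$ there. Put $y=\max(|\omega|,|\tilde\omega|)/R$. By Cauchy's
estimate, the homogeneous part of degree $j$ in the Taylor series of $G$ is
bounded by $3y^j$. Let $G_k$ be the sum of the parts with $j<k$.

For all real $\omega,\tilde\omega$, the joint characteristic function differs
from $\phi\tilde\phi G_k$ by at most $7(2y)^k$. For $y\le1/2$ this follows by
summing the tail of the series. For $y>1/2$ it follows because characteristic
functions are bounded by $1$. Now integrate against $v\tilde v$. By
(\ref{four}), the term $\phi\tilde\phi G_k$ contributes $G(0,0)=1$, and the
remainder contributes at most $(Ck/R)^k\le N^{-k/10}$.
\end{proof}

Fix $m\in[-1,1]^N$. Let $\mu$ be the distribution of a teacher with
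independent components of means $m_i$. For each $B$ put $a_B=(B-m)/\sqrt N$,
let $w_B$ be its window, and set
\[
\lambda_B(x)=w_B(a_B\cdot x).
\]
This is a probability density with respect to $U$, and
$-1\le\lambda_B-1\le e^{-k}$. The next lemma bounds the evidence which one
example gives in favor of a set of teachers.

\begin{lemma}\label{step}
Let $\nu\le e^{3\ell}\mu$ be a nonnegative measure of mass at most $1$, and
let $\delta(x)=\int(\lambda_B(x)-1)\,d\nu(B)$. Then $\E\delta=0$ and
$\E\delta^2\le\tau^2$. Suppose also that $\int(y\cdot(B-m))^2d\nu\le V$ for
all unit vectors $y$, where $V\ge1$. Then, for an absolute constant $c_0>0$,
\[
\E\,e^{K\delta_+}\le1+CK\tau\qquad\text{if }0\le K\le\max(c_0kN/V,\,e^k).
\]
\end{lemma}

\begin{proof}
For two independent teachers from $\mu$, Hoeffding's inequality bounds the
probability of $|a_B\cdot a_{B'}|>N^{-1/4}$ by $2e^{-\sqrt N/8}$. So
Lemma~\ref{pair} gives
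$\E\delta^2\le N^{-k/10}+2e^{6\ell-\sqrt N/8}\le\tau^2$.

Since $e^{K\delta_+}\le1+K|\delta|e^{K\delta}$, it remains to show that
$\E e^f\le C$ for $f=2K\delta$. If $K\le e^k$ then $f\le2$. So assume
$K\le c_0kN/V$. We use second-order concentration, in the manner of
\cite{BGS}.

Let $x^{(j)}$ be $x$ with component $j$ flipped, and let
$D_jf=x_j(f(x)-f(x^{(j)}))/2$. For a single window and $i\ne j$, Taylor's
formula and (\ref{der}) give
\begin{align*}
D_iD_j\,w(Z)&=a_ia_j\int_0^1\!\!\int_0^1w''(Z-2sa_ix_i-2s'a_jx_j)\,ds\,ds'\\
&=a_ia_j\bigl[w''(Z)-(a_ix_i+a_jx_j)w'''(Z)+O(1/(kN))\bigr],
\end{align*}
while $D_iD_i=0$. Thus the symmetric matrix $D^2w(Z)$ equals
$w''aa^T-w'''(ab^T+ba^T)$ up to a matrix of norm $O(1/(kN))$, where
$b_i=a_i^2x_i$ and $|b|\le4/\sqrt N$. For a unit vector $y$ it follows that
$|y^TD^2w(Z)\,y|\le(C/k)((y\cdot a)^2+1/N)$. Integrating over $\nu$ gives
$\|D^2f(x)\|\le CKV/(kN)\le1/10$ for all $x$, if $c_0$ is small.

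Let $g(x)=|Df(x)|$. If $g(x)>0$ and $y=Df(x)/g(x)$, then
$g(x)-g(x^{(j)})\le2x_j(D^2f(x)y)_j$. Hence
$\sum_j(g(x)-g(x^{(j)}))_+^2\le1/25$ for all $x$. Also
$\E g\le(N\E f^2)^{1/2}\le2\sqrt NK\tau\le1$.

The exponential Efron--Stein inequality \cite[Theorem 2]{BLM} gives, for every
real function $F$ on the cube,
\[
\E\,e^{F-\E F}\le\E\exp\sum_j\bigl(F(x)-F(x^{(j)})\bigr)_+^2 .
\]
Applied to positive multiples of $g$, it yields $U(g\ge1+s)\le e^{-25s^2/4}$,
and so $\E e^{4g^2}\le C$. Applied to $f$, it yields
$\E e^f\le\E e^{4g^2}$.
\end{proof}

We now show that a machine of limited memory cannot accumulate this evidence.
Under $\QQ$, let $x^1,\dots,x^n$ be independent and uniform. Under $\PP$, draw
$B$ from $\mu$ and then draw the $x^t$ independently with density $\lambda_B$.
Put $p=\max(c_1kN,e^k)$, where $c_1$ is a small absolute constant.

\begin{lemma}\label{blind}
Let a deterministic machine $M_t=f_t(M_{t-1},x^t)$ have at most $N^{p/10}$
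states, and let $n\le N^{k/50}$. The laws of $M_n$ under $\PP$ and $\QQ$ are
within total variation distance $N^{-k/200}$.
\end{lemma}

\begin{proof}
All expectations are under $\QQ$. Starting from $\Lambda_0=1$, define
\[
\tilde\Lambda_t(s,B)=\E\bigl[\Lambda_{t-1}(M_{t-1},B)\,\lambda_B(x^t)
\,\big|\,M_t=s\bigr],
\]
and obtain $\Lambda_t$ from $\tilde\Lambda_t$ by setting certain values to
zero. By induction,
\begin{equation}
\PP(M_t=s\mid B)\ge\QQ(M_t=s)\,\Lambda_t(s,B). \label{dom}
\end{equation}
For a set $G$ of teachers write $F_t(G)=\int_G\Lambda_t(M_t,B)\,d\mu$, and
write $W_t$ for its value on the set of all teachers. Define $\tilde F_t$ and
$\tilde W_t$ in the same way from $\tilde\Lambda_t$.

Take a $1/2$-net of the unit sphere with at most $5^N$ points. For $y$ in the
net and integers $j\ge1$, let $G_{y,j}=\{B:|y\cdot(B-m)|\ge j\}$. By
Hoeffding's inequality, $\mu(G_{y,j})\le2e^{-j^2/2}$. We set
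$\Lambda_t(s,B)=0$ in the following cases:
\begin{itemize}
\item[(a)] $\tilde W_t>2$ in the state $s$;
\item[(b)] $\tilde F_t(G_{y,j})>20e^{-j^2/4}$ in the state $s$, for some $y$
and some $j\le2\sqrt\ell$;
\item[(c)] $\tilde\Lambda_t(s,B)>e^\ell$.
\end{itemize}
Then $W_t\le2$, $\tilde W_t\le4$ and $\Lambda_t\le e^\ell$. Moreover
\begin{equation}
F_t(G_{y,j})\le20e^{-j^2/4}\qquad\text{for all }j\ge1,\ t\ge0, \label{caps}
\end{equation}
since for $j>2\sqrt\ell$ this follows from $\Lambda_t\le e^\ell$.

To see that little mass is removed, put $\zeta(F)=\ln(100/F)$, so that
$\zeta>3$ on $(0,4]$. Fix a set $G$ and a number $F_*\in[e^{-2\ell},4]$ with
$F_*\ge\mu(G)$. We claim that, for $t\le n$ and $z>1$,
\begin{equation}
\QQ\bigl(\zeta(\tilde F_t(G))\le\zeta(F_*)/z\bigr)\le2z^{-p}. \label{prog}
\end{equation}
Let $\Phi(F)=\zeta(\max(F,F_*))^{-p}$. For $F>F_*$ its second derivative has
the sign of $p+1-\zeta(F)$, which is positive. So $\Phi$ is nondecreasing and
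convex on $[0,4]$.

Condition on $M_{t-1}$, and write $F=F_{t-1}(G)$, $\bar F=\max(F,F_*)$ and
$\bar\zeta=\zeta(\bar F)$. The measure $\nu=1_G\Lambda_{t-1}\mu/\bar F$ has
mass at most $1$ and is at most $e^{3\ell}\mu$. By (\ref{caps}),
$\nu(G_{y,j})\le\min(1,e^{\bar\zeta-j^2/4})$. Summing these tails gives
$\int(y\cdot(B-m))^2d\nu\le C\bar\zeta$ on the net, and hence, with four times
the constant, for all unit vectors. If $c_1$ is small, Lemma~\ref{step}
therefore applies with $K=2p/\bar\zeta\le p$. Since $\delta_+\le1$,
\[
\Phi(F+\bar F\delta)\le(\bar\zeta-\delta_+)^{-p}\le\Phi(F)\,e^{K\delta_+}.
\]
Now $\tilde F_t(G)$ is the conditional expectation of $F+\bar F\delta(x^t)$
given $M_t$. Jensen's inequality gives
\[
\E\,\Phi(F_t(G))\le\E\,\Phi(\tilde F_t(G))\le(1+Cp\tau)\,\E\,\Phi(F_{t-1}(G)).
\]
As $(1+Cp\tau)^n\le2$, Markov's inequality proves (\ref{prog}).

We can now bound the expected mass removed at time $t$. For rule (b), use
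(\ref{prog}) with $F_*=4e^{-j^2/2}$ and $z=2$. Since $p\ge5N$, the loss is at
most $4\cdot5^N\cdot2\sqrt\ell\cdot2^{1-p}\le\tau$.

For rule (c), let $G_s=\{B:\tilde\Lambda_t(s,B)>e^\ell\}$, so that
$\mu(G_s)\le4e^{-\ell}$. Use (\ref{prog}) for each $G_s$, with
$F_*=4e^{-\ell}$ and $z=\sqrt\ell=N^{1/8}$. Outside an event of probability
$2N^{p/10-p/8}$, every $\tilde F_t(G_s)$ is at most $100e^{-\sqrt\ell}$. So
the loss is at most
$\E\tilde F_t(G_{M_t})\le8N^{-p/40}+100e^{-\sqrt\ell}\le\tau$.

For rule (a), the first part of Lemma~\ref{step} with $\nu=\Lambda_{t-1}\mu/2$
gives
\[
\E\tilde W_t=\E W_{t-1},\qquad
\E(\tilde W_t-1)_+\le\E(W_{t-1}-1)_++2\tau\le2t\tau .
\]
The loss is at most $2\E(\tilde W_t-1)_+\le4t\tau$.

Summing over $t$, we find $1-\E W_n\le6n^2\tau$. By (\ref{dom}), the total
variation distance is at most
\[
\E(1-W_n)_+=1-\E W_n+\E(W_n-1)_+\le8n^2\tau\le N^{-k/200}. \qedhere
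\]
\end{proof}

The last ingredient is that $L^N$ classifiers, of whatever form, cannot
represent most continuous teachers accurately. Put $\Delta=\kappa+\theta$ and
\begin{gather*}
H_m=\{x:m\cdot x\ge\Delta\sqrt N\},\qquad
E_h=\{x:h(x)=-1\text{ or }h(-x)=1\},\\
r=\frac{2\,(2N+2)^{-1/N}}{L\sqrt{2\pi e}},\qquad
\beta=\frac12\exp\Bigl[-\frac{(\Delta+7)^2}{2r^2}\Bigr].
\end{gather*}
The assumptions of Theorem~\ref{lower}, with $c$ small, give
$L\le\sqrt{\ln N}$, $\Delta\le N^{1/50}$ and $\beta\ge N^{-k/400}$. Say that
$h$ \emph{serves} $m$ if $U(E_h\cap H_m)<\beta$.

\begin{lemma}\label{volume}
Any $L^N$ classifiers together serve at most half the volume of $[-1,1]^N$.
\end{lemma}

\begin{proof}
We first show that $h$ cannot serve both $m$ and $m'$ if
$\bigl||m|^2-|m'|^2\bigr|\le1$ and $|m-m'|\ge2r\sqrt N$. Let $u=(m-m')/2$ and
$v=(m+m')/2$. Then $|u\cdot v|\le1/4$, and $|u|=\rho\sqrt N$ with
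$r\le\rho\le1$. Put $z=(\Delta+5)/\rho$ and $\gamma=z/|u|$. For large $N$ we
have $\gamma\le1/2$ and $\gamma z^2\le1$.

Give the $x_i$ independent distributions with means $\gamma u_i$. By
Chebyshev's inequality, the event
\[
\Omega=\bigl\{\,|u\cdot x-(\Delta+5)\sqrt N|\le2|u|,\quad
|v\cdot x|\le3\sqrt N\,\bigr\}
\]
then has probability at least $1/2$. Using $\ln(1+y)\le y-y^2/2+y^3/3$, the
density $\prod_i(1+\gamma u_ix_i)$ of this distribution is at most
$e^{z^2/2+2z+1}$ on $\Omega$. Hence $U(\Omega)\ge e^{-(z+2)^2/2}\ge2\beta$.
For $x\in\Omega$ we have $x\in H_m$ and $-x\in H_{m'}$, and at least one of
$x,-x$ lies in $E_h$. So $U(E_h\cap H_m)+U(E_h\cap H_{m'})\ge2\beta$, as
required.

Divide the cube into the $N+1$ shells $j\le|m|^2<j+1$. Within a shell, the set
served by $h$ has diameter at most $2r\sqrt N$. By the isodiametric
inequality, its volume is at most that of a ball of radius $r\sqrt N$, which
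is at most $(2\pi er^2)^{N/2}$. Finally,
$L^N(N+1)(2\pi er^2)^{N/2}=2^{N-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Whenever $\E[1_{H_m}\lambda_B]>0$, let $\mathcal D_{m,B}$ be the distribution
with density proportional to $1_{H_m}\lambda_B$. On its support,
\[
B\cdot x=m\cdot x+\sqrt N\,a_B\cdot x\ge(\Delta-\theta)\sqrt N=\kappa\sqrt N .
\]
Taking $\xi=\sigma x$ with an independent fair sign $\sigma$ therefore defines
a source of stability $\kappa$, with teacher $B$ and label $\sigma$. On this
source, $\epsilon(h)\ge\mathcal D_{m,B}(E_h)/2$.

For each $m$ we build a test which reads $n=\lceil2T/\beta\rceil+1$ vectors.
Among the first $n-1$ it selects those in $H_m$, attaches random signs, and
passes them to the learning algorithm until $T$ have been passed. It accepts
if the algorithm has finished with a classifier $h$ and the last vector lies
in $E_h\cap H_m$. For fixed seed and signs, this is a deterministic machine
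with at most $2^{S+1}(T+1)\le N^{p/10}$ states, and $n\le N^{k/50}$. So
Lemma~\ref{blind} applies.

Now draw $m$ uniformly from the cube. For each seed, Lemma~\ref{volume} shows
that with probability at least $1/2$ no possible output serves $m$. In that
case $U(H_m)\ge\beta$, so under $\QQ$ the algorithm finishes with probability
at least $1/2$, by Markov's inequality. The test then accepts with probability
at least $\beta$. Its overall acceptance probability is thus at least
$\beta/4$ under $\QQ$, and at least $\beta/4-N^{-k/200}\ge\beta/5$ under
$\PP$.

Hence for some pair $(m,B)$ the test accepts with probability at least
$\beta/5$ when the vectors have density $\lambda_B$. For this pair
$\mathcal D_{m,B}$ is defined, and the selected vectors are independent
samples from it. Given $h$, the last vector lies in $E_h\cap H_m$ with
probability at most $\mathcal D_{m,B}(E_h)\le2\epsilon(h)$. Consequently
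\[
\E\,\epsilon\ge\frac\beta{10}\ge
\exp\Bigl[-\frac{\pi e}4(\kappa+\theta+9)^2L^2\Bigr]. \qedhere
\]
\end{proof}

We turn to the question whether this floor can be reached. With hidden
variables it is enough to combine the truncated update of \cite{KU}, the
perceptron convergence argument \cite{Nov} and a random code \cite{Sha}. This
gives the left side of (\ref{floor}).

\begin{theorem}\label{code}
Fix $\kappa>0$ and $L\ge4$. For large $N$ there is an on-line algorithm of
depth $L$, with $T=\lceil N\ln^3N\rceil$ and $S\le N\log_2N$, such that
uniformly over sources of stability $\kappa$
\[
\E\,\epsilon\le
\exp\Bigl[-\frac{\pi e}4\kappa^2L^2e^{-6L^{-2/3}}\Bigr]+o(1)
\qquad(N\to\infty).
\]
\end{theorem}

\begin{proof}
Write $x=\sigma\xi$ and $n=\lceil\sqrt N\ln N\rceil$. The hidden vector $v$
starts at $0$, and its components are multiples of $1/n$ in $[-1,1]$. If
$v\cdot x<\kappa\sqrt N-N/n$, replace $v$ by $v+x/n$ and truncate each
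component to $[-1,1]$. At an update $(B-v)\cdot x>N/n$, so $|v-B|^2$ decreases
by at least $N/n^2$. There are thus at most $n^2$ updates. Freeze $v$ at a
time drawn uniformly from $\{0,\dots,T-1\}$. A fresh example then satisfies
$v\cdot x\ge(\kappa-o(1))\sqrt N$, except with probability $n^2/T=o(1)$.

Now put $r=2e^{3L^{-2/3}}/(L\sqrt{2\pi e})$, and let $\mathcal K$ be the set
of points within distance $r\sqrt N$ of $[-1,1]^N$. Its indicator is at most
$\exp[(r^2N-\sum_i(|y_i|-1)_+^2)/(2r^{4/3})]$. Integrating,
\[
\operatorname{vol}\mathcal K\le
\bigl[e^{r^{2/3}/2}(2+\sqrt{2\pi}\,r^{2/3})\bigr]^N
\le\bigl[2e^{2r^{2/3}}\bigr]^N .
\]
Let the seed contain $L^N$ independent uniform points of $\mathcal K$. Return
$\sign(J\cdot\xi)$, where $J$ is the first point within distance $r\sqrt N$ of
$v$, or the first point of the list if there is none. A ball of this radius
has volume $(2e^{3L^{-2/3}}/L+o(1))^N$, and $2r^{2/3}<3L^{-2/3}$ for $L\ge4$.
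So such a point exists with probability $1-o(1)$.

Given that it exists, $J-v$ is uniform in the ball and independent of $v$ and
the fresh example. Hence $(J-v)\cdot x/\sqrt N$ tends in law to a centered
Gaussian of variance $r^2$. The probability of $J\cdot x\le0$ is therefore at
most $e^{-\kappa^2/(2r^2)}+o(1)$.
\end{proof}

This student uses more than $\sqrt N$ hidden states per coupling and searches
an exponentially large code. Both can be avoided at the price of a constant
factor in the exponent. The next algorithm learns directly in the discrete
space. It changes one coupling at a time, using a few counters shared by all
sites. Examples are weighted exponentially as in boosting \cite{FS}, with
capped weights as in \cite{DW}.

\begin{theorem}\label{grid}
Let $L\ge2$, $N^{-1/2}\le\kappa\le N^{1/2}$ and $2^{-N}\le\epsilon\le1/2$, and
suppose that $\kappa L\ge C\sqrt{\ln(1/\epsilon)}$. There is an on-line
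algorithm whose state consists of a vector $J$, with $L$ equally spaced values
per coupling, and $O(\ln(NL/\epsilon))$ further bits. After a number of
examples polynomial in $N$, $L$ and $1/\epsilon$, the perceptron $J$ has
expected error at most $\epsilon$ on every source of stability $\kappa$.
\end{theorem}

\begin{proof}
Let the couplings range over $[-1,1]$ with spacing $d=2/(L-1)$. Put
$b_*=\lceil\ln(2/\epsilon)\rceil+2$ and $\gamma=2b_*/(\kappa\sqrt N)$. For
large $C$ the assumptions give $\kappa^2\ge64b_*d^2$ and $\gamma d\le1$.
Besides $J$ the student keeps a number $b$, initially $0$. With $x=\sigma\xi$
drawn from the source, define
\[
z=\gamma J\cdot x-b,\qquad\rho(z)=\min(e^{-z},e^{b_*}),\qquad
W=\E\rho(z),\qquad g=\E[\rho(z)x].
\]
In each round, choose a site $i$ uniformly. Form running averages $\hat W$ of
$\rho(z)$ and $\hat g_i$ of $\rho(z)x_i$ over a block of fresh examples. Then
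act as follows.
\begin{itemize}
\item If $\hat W>2$, decrease $b$ by $1/4$.
\item If $\hat W<1/2$, increase $b$ by $1/4$, and stop if $b=b_*$.
\item Otherwise, with probability $|\hat g_i|/2$, add $d\sign(\hat g_i)$ to
$J_i$, unless this would leave $[-1,1]$.
\end{itemize}
Let $\eta=\kappa/[32\sqrt N(2+1/\gamma)]$, which is less than $1/10$. Call a
block good if the averages estimating $W$ and all components of $g$ are within
$\eta$ of their means. This does not depend on $i$. Assume for now that the
blocks are good.

Shifting $z$ by $y$ changes $\rho$ by at most a factor $e^{|y|}$. So on
stopping, $W\le0.6e^{1/4}<1$. Every example with $J\cdot x\le0$ then has
weight $e^{b_*}$, and the error is at most $e^{-b_*}\le\epsilon/2$.

To bound the number of rounds, let $\psi(z)=\int_z^\infty\rho$ and
\[
f=\E\psi(z)-b+b_*\ge0,\qquad\Psi=|J-B|^2+f/\gamma^2 .
\]
We have $\partial f/\partial b=W-1$. During a decrease of $b$,
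$W\ge1.9e^{-1/4}$, and during an increase, $W\le0.6e^{1/4}$. Either step
lowers $\Psi$ by at least $1/(20\gamma^2)$.

In the third case $0.4\le W\le2.1$. Since $0\le\psi''\le\rho$ and
$\gamma d\le1$, a move of $J_i$ by $sd$, with $s=\pm1$, changes $f$ by at most
$-\gamma dsg_i+3\gamma^2d^2$. Write $\Psi'$ for the value after the round.
Given the block and $i$,
\begin{align*}
2\,\E[\Psi'-\Psi]
&\le-2d\hat g_i(B_i-J_i)+4d^2|\hat g_i|-d\hat g_ig_i/\gamma\\
&\le-2d\hat g_i(B_i-J_i)+4d^3\gamma+2d\eta/\gamma ,
\end{align*}
where we used $|\hat g_i|\le2$ and completed the square. The last bound also
holds if the move is blocked, because then $\hat g_i(B_i-J_i)\le0$.

Stability gives $\gamma g\cdot B\ge2b_*W$. Since $z\rho(z)\le1/e$, we also
have $\gamma g\cdot J=\E[\rho(z)(z+b)]\le1/e+b_*W$. Hence
$g\cdot(B-J)\ge b_*/(4\gamma)=\kappa\sqrt N/8$. Averaging over $i$, we obtain
\[
2\,\E[\Psi'-\Psi]\le-\frac{d\kappa}{4\sqrt N}+4d^3\gamma+2d\eta(2+1/\gamma)
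\le-\frac{d\kappa}{16\sqrt N}.
\]
So in every round $\Psi$ decreases in expectation by an amount whose inverse
is polynomial in $N,L,1/\epsilon$. Initially
$\Psi\le4N+(1+e^{b_*}\gamma N+b_*)/\gamma^2$, which is polynomial as well.

To remove the assumption on the blocks, consider the process which uses the
exact means whenever a block is not good. Since $\Psi\ge0$, its expected
number of rounds is at most a polynomial $R$. It stops within
$\lceil4R/\epsilon\rceil$ rounds with probability at least $1-\epsilon/4$, and
we run the algorithm for that many rounds. Round the weights down to multiples
of $\eta/2$. By Hoeffding's inequality, blocks of polynomial length are all
good with probability at least $1-\epsilon/4$, and then the two processes
agree. The expected error is therefore at most $\epsilon$.

Finally, $\hat W>2$ requires $b>-\gamma N$. Thus $b$, the index $i$ and all
counters take only polynomially many values.
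\end{proof}

For fixed $\kappa\ge1$ and a fixed, sufficiently large $A$, the depth needed
to reach a small error $\epsilon$ in the limit $N\to\infty$ is thus of order
$\sqrt{\ln(1/\epsilon)}/\kappa$. Polynomially many hidden states per coupling
change it by at most a constant factor, although the teacher itself has only
two values per coupling.

The lower bound concerns the worst input distribution, which depends on the
teacher. It does not apply to the uniform inputs of \cite{KU}, and two
questions remain open. For memory polynomial in $N$ we have proved only an
inverse polynomial bound on the error, and we expect the constant floor to
persist up to nearly $N^2$ bits. Also, the two sides of (\ref{floor}) separate
for small $\kappa$. For odd $N$ every input distribution has stability
$N^{-1/2}$, so Theorem~\ref{grid} shows that a depth of order $\sqrt N$
suffices for any fixed error on arbitrary binary inputs. We do not know
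whether this depth is then necessary.

\end{document}
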